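# STRUCTURAL ADAPTATION WITH A SEQUENTIAL GAUSSIAN DESIGN: NEARLY MINIMAX DIMENSION REDUCTION FOR EVERY EFFECTIVE DIMENSION

Claude

*Autonomous unpublished manuscript*

> We study dimension reduction for a regression function $f$ of $d$ variables when the design points may be chosen in successive batches and errors are measured under the standard normal law. The responses are uniformly sub-Gaussian, and a bound $K$ on the $L_2$ norm of $\nabla f$ is known. We construct a structure adaptive procedure that runs in polynomial time. If $f$ is an $m$-index function, it finds from $n$ observations an $m$-dimensional subspace whose mean squared approximation error is at most $md/n$, up to a power of $\log(ndK)$. This holds for every $m$, without an identifiability condition. For $m\le d/4$ the order $md/n$ cannot be improved, even if the link is known. Without the multi-index model, the same remainder appears in an oracle inequality relative to the best $m$-index approximation. Its leading factor is $O(m)$ for an output of dimension $m$ and is bounded for an output of dimension $2m$. We also prove that iteration is necessary: no procedure with at most $\log K/(13\log n)$ batches is uniformly consistent.

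*Key words and phrases.* Multi-index model, structural adaptation, sequential design, oracle inequality, minimax rate.

## 1. Introduction

Consider responses $Y_1,\dots,Y_n$ observed at points $X_1,\dots,X_n\in\mathbb R^d$, with

$$E(Y_i\mid X_i)=f(X_i). \tag{1.1}$$

Write $P_V$ for the orthogonal projector onto a subspace $V$. The function $f$ is an *$m$-index function* if $f(x)=g(P_Vx)$ for some link $g$ and some $V$ of dimension $m$. Whether or not this holds, the *loss of information* from replacing $x$ by $P_Vx$ can be measured by

$$L(V)=\inf_g E\{f(X)-g(P_VX)\}^2,\qquad L_m^*=\inf_{\dim V=m}L(V), \tag{1.2}$$

where $X\sim N(0,I_d)$. Thus $L_m^*$ is the error of the best $m$-index approximation.

Hristache, Juditsky, Polzehl and Spokoiny (2001), cited below as HJPS, extended a single-index method of Hristache, Juditsky and Spokoiny (2001). They estimate gradients in elliptic windows and use the estimates to reshape the windows. They measure the loss through finitely many linear functionals of $\nabla f$, which must span the index space, and obtain the rate $n^{-1/2}$ for fixed $d$, a twice differentiable link and $m\le3$. Dalalyan, Juditsky and Spokoiny (2008) reached $m\le4$, up to logarithms. HJPS left open how to estimate or test $m$, and they expected that too small a value of $m$ would produce the best $m$-index approximation.

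These questions lead to a more basic one. An index space has about $md$ parameters. Can it be found at the parametric cost $md/n$, whatever the link, however weakly some directions are expressed, and even when the model is only approximate?

We show that it can, up to logarithms, if the windows also determine *where the next observations are taken*. Suppose that the responses are uniformly sub-Gaussian and that $E|\nabla f(X)|^2\le K^2$. Given $\varepsilon\in(0,1/10]$, our procedure returns subspaces $\widehat V_D$ of dimension $D$ such that, with high probability and for all $m\le D$,

$$L(\widehat V_D)\le\Big(1+C\varepsilon+\frac{C\varepsilon^{-3}m}{D+1-m}\Big)L_m^*+C_\varepsilon\frac{md\,\log^7(ndK)}{n}. \tag{1.3}$$

In the $m$-index model the first term vanishes. The second is minimax optimal in $m$, $d$ and $n$ jointly, up to the logarithm, when $m\le d/4$.

This sampling scheme differs from that of HJPS, whose design is given in advance. It fits computer experiments, controlled experiments and the compression of a fitted predictor. Theorem 4.3 shows that no design fixed in advance can give (1.3).

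Among earlier results for independent samples, Yuan, Xu, Kpotufe and Hsu (2023) obtain the rate $C_dn^{-1/2}$ for the index space from smoothed gradients. Fornasier, Schnass and Vybíral (2012) and Tyagi and Cevher (2014) recover multi-index functions from chosen points, assuming a smooth link and a well-conditioned gradient matrix. The active subspace method needs no model, but it minimizes only an upper bound on $L$ and may miss the best subspace [Constantine, Eftekhari, Hokanson and Ward (2017), Zahm, Constantine, Prieur and Marzouk (2020)].

The closest works are De, Mossel and Neeman (2021) and Diakonikolas, Kane, Kontonis, Tzamos and Zarifis (2024). They also use chosen points and the normal law, without assuming the model, and they apply principal component analysis to isotropically smoothed gradients. Their dimension reduction steps have costs that grow polynomially with the roughness of the link. To our knowledge, the rate $md/n$ has not been obtained for unrestricted links, even in the exact model.

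Section 2 explains the method and Section 3 defines it. Section 4 states the results and Section 5 discusses their limits. The proofs are in the two appendices.

## 2. Basic ideas

The usual target of gradient methods is the matrix $E\nabla f\nabla f^\top$ [Samarov (1993)]. It gives too much weight to small, fast oscillations. For $f(x)=\sin x_1+\omega^{-1/2}\cos(\omega x_2)$ and large $\omega$, its leading eigenvector is the second axis, although almost all the variance comes from the first. We therefore use a different matrix.

**2.1. Local gradients at all scales.** Inequalities between symmetric matrices refer to the positive semidefinite order. A *window* is a matrix $B$ with $0\le B\le I$. Decompose a standard normal vector as $X=\xi+B^{1/2}Z$, with independent $\xi\sim N(0,I-B)$ and $Z\sim N(0,I)$. We call $\xi$ the center of the window. Put

$$\Phi(B)=E\operatorname{Var}\{f(X)\mid\xi\},\qquad F_B=E\{\nabla f(X)\mid\xi\}.$$

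Then $L(V)=\Phi(I-P_V)$. For $B>0$, the vector $F_B$ is the slope of the local linear fit to $f$ in the window. Define

$$M(B)=\int_0^1E\,F_{tB}F_{tB}^\top\,dt,\qquad N(B)=B^{1/2}M(B)B^{1/2},\qquad \Psi(B)=\int_0^1\Phi(tB)\,\frac{dt}t. \tag{2.1}$$

Lemma A.1 gives two properties of $N(B)$. Its trace equals $\Phi(B)$. The sum of its $d-m$ smallest eigenvalues is at most $L_m^*$. Hence any loss of a window in excess of $L_m^*$ is concentrated in $m$ directions.

**2.2. Where the rate comes from.** At each step we shrink the window in the directions where $N(B)$ exceeds a level $\lambda$, and then stretch it slightly in all directions. When no direction exceeds this level, the loss is at most $L_m^*+m\lambda$. Two further facts turn this into the rate $md/n$.

First, it is enough to estimate $N(B)$ in the semidefinite order, with an additive error of about $\lambda I$. This costs only about $d/\lambda$ observations. Large local gradients on small sets call for many centers with few observations each, while small gradients on large sets call for the opposite. We use every dyadic allocation.

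Second, very few steps are needed. The matrix $M$ is the gradient of $\Psi$, and $\Psi$ is concave along semidefinite directions. Each step therefore lowers $\Psi$ by about the current excess loss. Since $\Psi$ exceeds $\Phi$ by no more than a logarithmic factor and a negligible term, the decrease is geometric. The number of steps does not grow with $m$.

The alternation of shrinking and stretching is due to HJPS. Related reweighting schemes are the log-determinant heuristic of Fazel, Hindi and Boyd (2003), the recursive feature machines of Radhakrishnan, Beaglehole, Pandit and Belkin (2024), and the local method of Kokot, Hemmady, Thiyageswaran and Meila (2026). The trace identity is classical Gaussian interpolation, and the dyadic allocation follows the idea of multilevel Monte Carlo [Giles (2008)].

## 3. Estimation procedure

The inputs are $n\ge3$, $K\ge1$ and $\varepsilon\in(0,1/10]$. Put $\ell=\log(ndK)$ and $\eta=\varepsilon^3/2$. The letters $c,C$ denote positive absolute constants, and $C_\varepsilon$ depends only on $\varepsilon$. Their values may change from line to line. The parameters $A,t_0,k_n,\delta$ are specified in Section 3.4.

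**3.1. Estimation of a second moment matrix.** Suppose that we can draw a random element $\omega$ and, given $\omega$, take independent measurements $\zeta\in\mathbb R^p$ with mean $a(\omega)$, where $|a(\omega)|\le1$. We estimate $H=E\,a(\omega)a(\omega)^\top$ at a resolution $\rho\in(0,1/2]$.

Let $u=\log(pn^2/\rho)$ and $\tau_j=2^{-j}$, and let $j_1$ be the first index with $\tau_{j_1}^2\le\rho/2$. For $0\le j\le j_1$ put

$$n_j=\lceil Au^2\tau_j^2/\rho\rceil,\qquad n_j'=\lceil Apu/\tau_j^2\rceil,\qquad w_j(x)=\big(1-\big|\log_2(|x|/\tau_j)\big|\big)_+,$$

with $w_j(0)=0$. At level $j$, draw $n_j$ independent copies of $\omega$. Let $\hat a_{ij}$ be the average of $n_j'$ measurements at the $i$th copy. The estimate is

$$\widehat H=\sum_{j=0}^{j_1}\frac1{n_j}\sum_{i=1}^{n_j}w_j(\hat a_{ij})\,\hat a_{ij}\hat a_{ij}^\top. \tag{3.1}$$

**3.2. Adaptation of the window.** Put $J=\log(1/t_0)$. For each level $\lambda\in\{\delta,2\delta,4\delta,\dots\}$ with $\lambda\le8\varepsilon^{-3}$, start from $S_0=I$ and perform the following steps for $k=0,\dots,k_n-1$.

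1. Set $B_k=S_k^{-1}$. Let $\omega=(t,\xi)$, where $\log t$ is uniform on $[-J,0]$ and, given $t$, $\xi\sim N(0,I-tB_k)$. To take a measurement, draw $Z\sim N(0,I)$, observe a response $Y$ at $\xi+(tB_k)^{1/2}Z$, and put $\zeta=YZ$.
2. Compute (3.1) with $\rho=\eta\min(\lambda,1)/(2J)$. Set $\widehat N_k=J\widehat H$ and $\hat\lambda_k=\lambda+\varepsilon\operatorname{tr}\widehat N_k/d$.
3. Update
$$S_{k+1}=(1-\varepsilon)\,S_k^{1/2}\big(I+\widehat N_k/\hat\lambda_k\big)S_k^{1/2}+\varepsilon I. \tag{3.2}$$

Since $\widehat N_k\ge0$, we always have $S_k\ge I$, so $B_k$ is a window.

**3.3. Computing the subspaces.** For $1\le D<d$, the *candidates* of dimension $D$ are the spans of $D$ leading eigenvectors of the matrices $S_k$, over all $k<k_n$ and all levels $\lambda$.

For a candidate $V$, let $\omega=(X,X')$, where $X\sim N(0,I)$ and $X'$ is obtained by resampling the component of $X$ in $V^\perp$. A measurement is $\zeta=(Y-Y')/2$, with responses taken at $X$ and $X'$. Here $p=1$ and $H=L(V)/2$. Compute (3.1) with $\rho=\delta/2$ and set $\widehat L(V)=2\widehat H$.

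The estimate $\widehat V_D$ is a candidate of dimension $D$ that minimizes $\widehat L$. We put $\widehat V_d=\mathbb R^d$ and $\widehat L(\mathbb R^d)=0$.

**3.4. Choice of parameters.** With sufficiently large constants, chosen in this order, take

$$A=C\eta^{-3},\qquad t_0=\frac{\eta}{4nK^2},\qquad k_n=\lceil C_\varepsilon\ell^2\rceil,\qquad \delta=C_\varepsilon\frac{d\,\ell^7}{n}. \tag{3.3}$$

We suppose that $\delta\le1$; otherwise (1.3) holds for any subspaces.

The procedure does not use $m$. The runs for different $\lambda$ proceed in parallel, so there are $k_n+1$ batches of observations. Given the earlier batches, each design point has the law $N(0,I)$; only the dependence between points is adapted. The computation consists of at most $C_\varepsilon\ell^3$ spectral decompositions and $O(nd^2)$ further arithmetic operations.

## 4. Main results

**4.1. Assumptions.**

ASSUMPTION 1 (Design). Each design point may depend on earlier observations and on independent randomization. Given the past and the point $x$, the response has a law that depends only on $x$ and has mean $f(x)$.

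ASSUMPTION 2 (Responses). At every $x$, the response satisfies $E\exp(Y^2)\le2$.

ASSUMPTION 3 (Regression function). The function $f$ has a weak gradient, and $E|\nabla f(X)|^2\le K^2$ for $X\sim N(0,I)$ and a known $K\ge1$.

After rescaling, Assumption 2 covers binary responses, and bounded $f$ with heteroscedastic normal errors of bounded variance. It implies $|f|\le1$ and $L(V)\le1$.

**4.2. Loss of information.**

THEOREM 4.1. *Let Assumptions 1–3 hold, and let $\delta\le1$ be given by (3.3). The procedure uses at most $n$ observations. With probability at least $1-1/n$, simultaneously for all $1\le m\le D\le d$,*

$$L(\widehat V_D)\le\Big(1+C\varepsilon+\frac{C\varepsilon^{-3}m}{D+1-m}\Big)L_m^*+Cm\delta \tag{4.1}$$

*and*

$$|\widehat L(\widehat V_D)-L(\widehat V_D)|\le\varepsilon L(\widehat V_D)+\delta. \tag{4.2}$$

With $\varepsilon=1/10$, the theorem gives

$$L(\widehat V_m)\le C\frac{md\,\ell^7}{n}\quad\text{in the $m$-index model},\qquad L(\widehat V_{2m})\le C\Big(L_m^*+\frac{md\,\ell^7}{n}\Big)\quad\text{in general},$$

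the latter when $2m\le d$. For $D\ge m+m\varepsilon^{-4}$, the factor multiplying $L_m^*$ is $1+C\varepsilon$.

REMARK 4.1. Differentiability can be dispensed with. Suppose only that a number $\tau\in(0,1)$ with $\Phi(\tau I)\le1/n$ is known. Such a number exists for every bounded measurable $f$. A response at $\sqrt{1-\tau}\,x+\sqrt\tau Z$, with a fresh normal $Z$, can be treated as a response at $x$ with a smoothed mean $f_\tau$. The Hermite expansion gives $E|\nabla f_\tau|^2\le1/\tau$ and $E(f-f_\tau)^2\le\Phi(\tau I)$. Replacing $f$ by $f_\tau$ thus changes every $L(V)^{1/2}$ by at most $n^{-1/2}$, and (1.3) holds with $K=\tau^{-1/2}$.

REMARK 4.2. In the exact model the bound transfers to other laws of the regressors. Indeed, $f(x)-E\{f(X)\mid P_{\widehat V_m}X=P_{\widehat V_m}x\}$ depends on at most $2m$ linear forms in $x$. Suppose that all projections of a law $\mu$ of dimension at most $2m$ have densities bounded by $A_\mu$ times the standard normal density. Then the loss of $\widehat V_m$ under $\mu$ is at most $A_\mu L(\widehat V_m)$. The responses must still be observable throughout $\mathbb R^d$.

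**4.3. Estimation of the index space and its dimension.** We write $\|\cdot\|_2$ for the Frobenius norm. Part (i) below concerns the population version of the loss used by HJPS, with the polynomial test functions that they recommend.

COROLLARY 4.1. *Take $\varepsilon=1/10$. Under the conditions and on the event of Theorem 4.1, the following statements hold.*

(i) *Let $f$ be an $m$-index function. Let $\psi_1,\psi_2,\dots$ be orthonormal polynomials of degree at most $q$, and put $\beta_i=E\nabla f(X)\psi_i(X)$. Then*
$$\sum_i|(I-P_{\widehat V_m})\beta_i|^2\le C(q+1)m\delta.$$

(ii) *Suppose that the smallest index space $\mathcal I$ of $f$ has dimension $m\ge1$. Then the $m$th eigenvalue $\mu_m$ of $M(I)$ is positive, and*
$$\|P_{\widehat V_m}-P_{\mathcal I}\|_2^2\le Cm\delta/\mu_m.$$

(iii) *There is an absolute constant $C_1$ such that the rule "accept $m$ if $\widehat L(\widehat V_m)\le C_1m\delta$" accepts whenever $L_m^*\le\delta$ and rejects whenever $L_m^*>3C_1m\delta$. In particular, the smallest accepted value is $m^*$ if $L_{m^*}^*=0$ and $L_{m^*-1}^*>3C_1m^*\delta$.*

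**4.4. Lower bounds.** The first bound applies to all sequential procedures, with unlimited computation.

THEOREM 4.2. *Let $1\le m\le D\le d/4$. Consider any procedure that takes $n$ observations under Assumption 1 and returns a $D$-dimensional subspace $\widehat V$. There is an $m$-index model with normal errors, satisfying Assumptions 2 and 3 with $K=1$, for which*

$$P\big\{L(\widehat V)\ge c\min(1,md/n)\big\}\ge1/2.$$

*This remains true if the link is known to the procedure.*

A procedure has *$b$ batches* if its observations form $b$ consecutive groups of prescribed sizes, and the points in each group are chosen before any response in that group is seen. Deterministic and i.i.d. designs have one batch.

THEOREM 4.3. *There are absolute constants $c>0$ and $n_0$ with the following property. Let $d=2$, $n\ge n_0$ and $K\ge n^{13b}$. For every procedure with $n$ observations in $b$ batches that returns a line $\widehat V$, there is a single-index model satisfying Assumptions 1–3 for which $E\,L(\widehat V)\ge c$.*

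For example, take $K=n^{13}$. Every design fixed in advance then has worst-case loss of order one, while Theorem 4.1 gives $O(n^{-1}\log^7n)$. A related one-batch lower bound for testing is due to De, Mossel and Neeman (2019).

## 5. Conclusions and outlook

Under a sequential design and the normal law, an unknown link raises the minimax cost of dimension reduction by at most a logarithmic factor. There is no critical effective dimension, and weak directions need no separate assumption. The same procedure tests the number of indices and, with the factors in (4.1), competes with the best $m$-index approximation.

The result is theoretical. We have not optimized the constants or the power of $\ell$, and we report no simulations. The optimal number of batches is located only between the orders $\log K/\log n$ and $\ell^2$. Finally, Lemma A.1 uses the normal law in an essential way. We do not obtain the rate $md/n$ when all design points must lie in a given bounded domain.

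## APPENDIX A: Proofs

**A.1. Properties of windows.** For a subspace $V$ of dimension $m<d$, let $W$ be a $d\times(d-m)$ matrix whose columns form an orthonormal basis of $V^\perp$.

LEMMA A.1. *Let Assumption 3 hold and let $0\le B'\le B\le I$.*

(a) *$\Phi(B')\le\Phi(B)$, and $\Psi(B')\le\Psi(B)-\operatorname{tr}\{(B-B')M(B)\}$.*

(b) *$t\Phi(B)\le\Phi(tB)\le tK^2$ for $0\le t\le1$.*

(c) *$\operatorname{tr}N(B)=\Phi(B)$ and $M(B)\le K^2I$.*

(d) *Let $B=S^{-1}$, and let $\Pi$ be the orthogonal projector onto $S^{1/2}V^\perp$. Then*
$$\operatorname{tr}\{\Pi N(B)\}=\operatorname{tr}\{(W^\top SW)^{-1}W^\top M(B)W\}\le L(V).$$

PROOF. Let $T_j\in(\mathbb R^d)^{\otimes j}$ be the symmetric coefficient tensors in the Hermite expansion of $f$. We normalize them so that $Ef^2=\sum_j|T_j|^2$, and then $E|\nabla f|^2=\sum_jj|T_j|^2$. Two points drawn independently from the same window are standard normal with cross-covariance $I-B$. Mehler's formula [Janson (1997), Chapter 4], applied to $f$ and to its partial derivatives, gives

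$$\Phi(B)=\sum_{j\ge1}\big\{|T_j|^2-\langle T_j,(I-B)^{\otimes j}T_j\rangle\big\}, \tag{A.1}$$

$$E\,F_B^\top\Delta F_B=\sum_{j\ge1}j\,\langle T_j,\{\Delta\otimes(I-B)^{\otimes(j-1)}\}T_j\rangle \tag{A.2}$$

for every symmetric matrix $\Delta$.

Take $\Delta=B-B'$ and expand $(I-B+\Delta)^{\otimes j}$. Every term is positive semidefinite. Keeping only the terms with at most one factor $\Delta$, and using the symmetry of $T_j$, we obtain
$$\Phi(B')\le\Phi(B)-E\,F_B^\top(B-B')F_B.$$
This proves that $\Phi$ is monotone. Applying the inequality to $tB'$ and $tB$ and integrating against $dt/t$ completes (a).

The series (A.1) may be differentiated term by term, so that
$$\frac d{dt}\Phi(tB)=E\,F_{tB}^\top BF_{tB}.$$
By (A.2), this derivative is nonincreasing in $t$ and is at most $K^2$. Since $\Phi(0)=0$, we get (b) and the identity in (c). Jensen's inequality gives $E\,F_{tB}F_{tB}^\top\le E\nabla f\nabla f^\top\le K^2I$, which completes (c).

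We have $\Pi=S^{1/2}W(W^\top SW)^{-1}W^\top S^{1/2}$, which gives the equality in (d). Put $f^\circ=f-E(f\mid P_VX)$, and mark by a circle the quantities computed from $f^\circ$. Since $W^\top\nabla f=W^\top\nabla f^\circ$, we have $W^\top MW=W^\top M^\circ W$. Applying (c) to $f^\circ$ yields
$$\operatorname{tr}(\Pi N)=\operatorname{tr}(\Pi N^\circ)\le\operatorname{tr}N^\circ=\Phi^\circ(B)\le E(f^\circ)^2=L(V).\qquad\square$$

**A.2. Accuracy of the multilevel estimate.**

LEMMA A.2. *In the setting of Section 3.1, suppose that $E\{\exp(|v^\top\zeta|/2)\mid\omega\}\le2$ for all unit vectors $v$. The estimate (3.1) uses at most $CA^2pu^4/\rho$ measurements. With probability at least $1-n^{-2}$,*

$$\pm(\widehat H-H)\le\eta H+\big(\rho+\eta\operatorname{tr}H/p\big)I.$$

PROOF. There are at most $Cu$ levels, and $\tau_j^2\ge\rho/8$ at each of them. This gives the count.

Put $\theta=\eta/33$. Consider one copy of $\omega$ at level $j$, and write $e=\hat a-a$. The assumption gives $E(ee^\top\mid\omega)\le(C/n_j')I$. Bernstein's inequality for each coordinate gives
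$$P(|e|>\theta\tau_j)\le2p\exp(-cA\theta^2u).$$
There are at most $CAu^2/\rho$ copies in all. By the choice of $A$, the bound $|e|\le\theta\tau_j$ therefore holds for all of them with probability at least $1-n^{-2}/2$.

Let $\chi_j$ be the indicator of $\{\tau_j/4\le|a|\le3\tau_j\}$, and put
$$\Delta_j=\chi_j\big(4\theta\,aa^\top+2\theta^{-1}ee^\top\mathbf 1\{|e|\le\theta\tau_j\}\big).$$
We claim that, when $|e|\le\theta\tau_j$,

$$\pm\{w_j(\hat a)\hat a\hat a^\top-w_j(a)aa^\top\}\le\Delta_j. \tag{A.3}$$

If $\chi_j=0$, both weights vanish. Otherwise, note that $w_j$ takes values in $[0,1]$ and has Lipschitz constant at most $3/\tau_j$. Hence $|w_j(\hat a)-w_j(a)|\le3\theta$. Moreover $\pm(\hat a\hat a^\top-aa^\top)\le\theta aa^\top+2\theta^{-1}ee^\top$. These two bounds give (A.3).

Next we bound the means. The sum $\sum_jw_j(a)$ is at most one, and it equals one when $|a|\ge\tau_{j_1}$. Thus

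$$H-(\rho/2)I\le\sum_jE\,w_j(a)aa^\top\le H. \tag{A.4}$$

We also have $\sum_j\chi_j\le4$ and $\chi_j\le16\chi_j|a|^2/\tau_j^2$. Consequently

$$\sum_jE\Delta_j\le16\theta H+\frac{C\operatorname{tr}H}{\theta Ap}I\le16\theta H+\frac{\theta\operatorname{tr}H}pI. \tag{A.5}$$

The matrices $w_j(a)aa^\top$ and $\Delta_j$ are positive semidefinite, with norms at most $10\tau_j^2$. Apply Lemma B.2, with $s=Cu$, to the average of each over the $n_j$ copies. With probability at least $1-n^{-2}/2$, its conclusion holds for both matrices at all levels. For each of the two, the additive terms sum over $j$ to at most $C\rho/(\theta^2A)\le\rho/4$. Combining this with (A.3)–(A.5), we obtain
$$\pm(\widehat H-H)\le33\theta H+(\rho+2\theta\operatorname{tr}H/p)I.\qquad\square$$

We now apply the lemma to Section 3.2. Gaussian integration by parts gives
$$a(t,\xi)=E(YZ\mid t,\xi)=(tB)^{1/2}F_{tB},$$
and $|a|\le1$ because $|f|\le1$. The exponential moment condition follows from $|Yv^\top Z|/2\le Y^2/2+(v^\top Z)^2/8$ and the Cauchy–Schwarz inequality.

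The matrix $JH$ is the part of the integral defining $N(B)$ that comes from $t\ge t_0$. Since $\lambda\ge1/n$,
$$0\le N(B)-JH\le t_0K^2I\le(\eta\lambda/4)I.$$
Hence, conditionally on the past, each step satisfies

$$\pm\{\widehat N-N(B)\}\le\eta N(B)+\eta\{\lambda+\Phi(B)/d\}I \tag{A.6}$$

with probability at least $1-n^{-2}$.

In Section 3.3 the moment condition follows from $|\zeta|/2\le(Y^2+Y'^2)/8+1/4$. With the same conditional probability, each candidate therefore satisfies

$$|\widehat L(V)-L(V)|\le2\eta L(V)+\delta. \tag{A.7}$$

**A.3. One-step improvement.** Put $\gamma=\varepsilon(1-\varepsilon)$, and abbreviate
$$\Phi_k=\Phi(B_k),\qquad M_k=M(B_k),\qquad \Psi_k=\Psi\{(1-\varepsilon)B_k\}.$$

PROPOSITION A.1. *Suppose that (A.6) holds at step $k$. Then, for every subspace $V$ of dimension $m<d$,*

$$\Psi_{k+1}\le\Psi_k-(1-5\varepsilon)\Phi_k+(1+\varepsilon)\{L(V)+2m\lambda\}. \tag{A.8}$$

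*Moreover,*

$$S_{k+1}\le(1-\gamma)S_k+\varepsilon I+M_k/\lambda. \tag{A.9}$$

PROOF. We omit the index $k$ from $S,B,M,N,\widehat N,\Phi$ and $\hat\lambda$. Taking traces in (A.6) gives

$$\tfrac12(\lambda+\varepsilon\Phi/d)\le\hat\lambda\le2(\lambda+\varepsilon\Phi/d). \tag{A.10}$$

In particular $\eta(\lambda+\Phi/d)\le\varepsilon^2\hat\lambda$. With $G=N/\hat\lambda$ and $\widehat G=\widehat N/\hat\lambda$, it follows from (A.6) that

$$(1-\varepsilon^2)(I+G)\le I+\widehat G\le(1+\varepsilon^2)(I+G). \tag{A.11}$$

Now $S^{1/2}GS^{1/2}=M/\hat\lambda\le M/\lambda$ and $(1-\varepsilon)(1+\varepsilon^2)\le1-\gamma$. Thus the upper bound in (A.11) gives (A.9).

Let $B'=B^{1/2}(I+\widehat G)^{-1}B^{1/2}$ be the window after shrinking. By (3.2), we have $(1-\varepsilon)B_{k+1}\le B'\le B$. Parts (a) and (c) of Lemma A.1 give
$$\Psi_{k+1}\le\Psi(B')\le\Psi(B)-\Phi+\operatorname{tr}\{N(I+\widehat G)^{-1}\}.$$
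The cost of stretching is
$$\Psi(B)-\Psi_k=\int_{1-\varepsilon}^1\Phi(tB)\frac{dt}t\le2\varepsilon\Phi.$$
Finally, (A.11), Lemma B.1(i), Lemma A.1(d) and (A.10) yield in turn

$$\begin{aligned}
\operatorname{tr}\{N(I+\widehat G)^{-1}\}&\le(1+\varepsilon)\hat\lambda\operatorname{tr}\{G(I+G)^{-1}\}\\
&\le(1+\varepsilon)\{m\hat\lambda+L(V)\}\\
&\le(1+\varepsilon)\{2m\lambda+2\varepsilon\Phi+L(V)\}.
\end{aligned}$$

The last three displays give (A.8). $\square$

**A.4. Proof of Theorem 4.1.**

*Number of observations.* For any $\delta\in[1/n,1]$, the quantities $J$ and $u$ and the number of levels $\lambda$ are at most $C_\varepsilon\ell$. By Lemma A.2, one step at level $\lambda$ uses at most $C_\varepsilon d\ell^5/\min(\lambda,1)$ observations. Summing over the steps and over the geometric grid gives $C_\varepsilon d\ell^7/\delta$.

There are at most $C_\varepsilon d\ell^3$ candidates, and each uses at most $C_\varepsilon\ell^4/\delta$ observations. None of these constants depends on $\delta$. The total is therefore at most $n$ when the constant defining $\delta$ in (3.3) is large enough.

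In particular, at most $n$ estimates are computed. With probability at least $1-1/n$, all the bounds (A.6) and (A.7) hold. The rest of the proof takes place on this event, where (4.2) is immediate.

*Choice of a level.* Fix $1\le m\le D<d$ and any subspace $V$ of dimension $m$. Put $r=D+1-m$. Let $\lambda$ be the smallest level with $\lambda\ge4L(V)/(\varepsilon^3r)$. It exists because $L(V)\le1$, and it satisfies

$$\lambda\le\delta+8L(V)/(\varepsilon^3r). \tag{A.12}$$

We study the run at this level, and put $\Lambda=L(V)+2m\lambda$.

*Control of the directions outside $V$.* Define $R_0=I$ and
$$R_{k+1}=(1-\gamma)R_k+\gamma I+M_k/\lambda.$$
Induction with (A.9) and Lemma A.1(c) shows that

$$(1-\varepsilon)S_k\le R_k,\qquad I\le R_k\le\{1+K^2/(\gamma\lambda)\}I. \tag{A.13}$$

Put $\Sigma_k=W^\top R_kW$ and $e_k=\operatorname{tr}(I-\Sigma_k^{-1})$. By concavity of the log-determinant, (A.13) and Lemma A.1(d),

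$$\begin{aligned}
\log\det\Sigma_{k+1}-\log\det\Sigma_k&\le-\gamma e_k+\lambda^{-1}\operatorname{tr}(\Sigma_k^{-1}W^\top M_kW)\\
&\le-\gamma e_k+2L(V)/\lambda\\
&\le-\gamma e_k+\gamma\varepsilon^2r.
\end{aligned} \tag{A.14}$$

*Existence of a good step.* Consider the nonnegative quantities
$$U_k=\Psi_k+\frac{2\Lambda}{\gamma\varepsilon r}\log\det\Sigma_k,\qquad y_k=(1-5\varepsilon)\Phi_k+\frac{2\Lambda}{\varepsilon r}e_k.$$
By (A.8) and (A.14),

$$U_{k+1}\le U_k-y_k+(1+3\varepsilon)\Lambda. \tag{A.15}$$

We claim that $y_k\le(1+4\varepsilon)\Lambda$ for some $k<k_n$. Suppose not. Then, for every $k<k_n$, we have $y_k\ge2\lambda\ge2/n$, and (A.15) gives $U_{k+1}\le U_k-\varepsilon y_k/2$.

Splitting the integral for $\Psi(B_k)$ at $t_0$ and using Lemma A.1(a) and (b), we get $\Psi_k\le J\Phi_k+1/n$. Lemma B.1(ii) and (A.13) give $\log\det\Sigma_k\le C_\varepsilon\ell e_k$. Hence $U_k\le C_\varepsilon\ell y_k$, and so
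$$U_{k+1}\le\{1-1/(C_\varepsilon\ell)\}U_k.$$
We have $U_0\le K^2$. If the constant in $k_n$ is large enough, it follows that $U_{k_n-1}<\varepsilon/n$. One more step gives $U_{k_n}<0$, which is impossible. This proves the claim.

*From the window to a subspace.* At a step with $y_k\le(1+4\varepsilon)\Lambda$, we have
$$\Phi_k\le(1+C\varepsilon)\Lambda,\qquad e_k\le\varepsilon r.$$
By Lemma B.1(ii) and (A.13), the $(D+1)$st largest eigenvalue of $S_k$ is at most $(1-\varepsilon)^{-2}$. The candidate $V'$ of dimension $D$ from this step thus satisfies $B_k\ge(1-\varepsilon)^2(I-P_{V'})$. Parts (a) and (b) of Lemma A.1 give
$$L(V')\le(1-\varepsilon)^{-2}\Phi_k\le(1+C\varepsilon)\{L(V)+2m\lambda\}.$$
By (A.7) and the definition of $\widehat V_D$,
$$L(\widehat V_D)\le\frac{(1+2\eta)L(V')+2\delta}{1-2\eta}.$$
Insert (A.12) and take the infimum over $V$. This gives (4.1). The case $D=d$ is trivial. $\square$

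**A.5. Proof of Corollary 4.1.** Integrating (A.2) with $B=tI$ gives

$$\operatorname{tr}\{\Delta M(I)\}=\sum_{j\ge1}\langle T_j,(\Delta\otimes I^{\otimes(j-1)})T_j\rangle. \tag{A.16}$$

Take $\Delta=I-P_{\widehat V_m}$. By Lemma A.1(d) with $S=I$, the quantity (A.16) is at most $L(\widehat V_m)$. In the exact model this is at most $Cm\delta$.

By Bessel's inequality, the sum in (i) is at most $\sum_{1\le j\le q+1}j\langle T_j,(\Delta\otimes I^{\otimes(j-1)})T_j\rangle$. This proves (i).

Taking $\Delta=vv^\top$ in (A.16) shows that $v^\top M(I)v=0$ if and only if $v^\top\nabla f=0$ almost everywhere. The range of $M(I)$ is therefore $\mathcal I$, and $M(I)\ge\mu_mP_{\mathcal I}$ with $\mu_m>0$. Part (ii) now follows from
$$\|P_{\widehat V_m}-P_{\mathcal I}\|_2^2=2\operatorname{tr}\{(I-P_{\widehat V_m})P_{\mathcal I}\}.$$

If $L_m^*\le\delta$, then (4.1) and (4.2) give $\widehat L(\widehat V_m)\le C_1m\delta$ for some absolute $C_1\ge1$. In all cases $\widehat L(\widehat V_m)\ge0.9L_m^*-\delta$. Since $L_m^*$ is nonincreasing in $m$, (iii) follows. $\square$

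**A.6. Proof of Theorem 4.2.** Let $O$ consist of the first $m$ columns of a Haar distributed matrix in $SO(d)$. For $0<a\le1/4$ put
$$q_O(x)=\frac{|O^\top x|^2-m}{\sqrt{2m}},\qquad f_O=a\sin(q_O/2),$$
and let the errors be $N(0,1/16)$. Assumption 2 holds, and $E|\nabla f_O|^2\le a^2/2$. The link does not depend on $O$.

We have $Eq_O^2=1$ and $Eq_O^4\le15$. Since $x\sin x\ge x^2-x^4/6$, the number $a_1=Ef_Oq_O$ is at least $3a/16$. By rotation invariance within the range of $O$, the second Hermite component of $f_O$ is $a_1q_O$. Its tensor is $T_2=a_1OO^\top/\sqrt m$. Keeping only this term of (A.1), we find

$$L(V)\ge a_1^2\big(1-\|O^\top P_VO\|_2^2/m\big)\ge a_1^2\big(1-\|P_VO\|_2^2/m\big). \tag{A.17}$$

Let $\mathbb P$ be the joint law of $O$, the randomization and the data under $f_O$. Let $\mathbb P_0$ be the corresponding law when the regression function is zero. The chain rule for Kullback–Leibler divergence gives $\mathrm{KL}(\mathbb P,\mathbb P_0)\le8na^2$ for every sequential design.

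Consider the event $\mathcal E=\{\|P_{\widehat V}O\|_2^2\ge3m/4\}$. Under $\mathbb P_0$, the subspace $\widehat V$ is independent of $O$, and the conditional mean of $\|P_{\widehat V}O\|_2^2$ is $mD/d\le m/4$. A function on $SO(d)$, $d\ge4$, that is 1-Lipschitz in the Frobenius norm exceeds its mean by $s$ with probability at most $e^{-cds^2}$ [Meckes (2019), Chapter 5]. Apply this to $\|P_{\widehat V}O\|_2$. Together with Markov's inequality, it gives
$$p_0:=\mathbb P_0(\mathcal E)\le\min(1/3,e^{-cmd}).$$

If $\mathbb P(\mathcal E)\ge1/2$, the data processing inequality would give
$$8na^2\ge\tfrac12\log\frac1{4p_0(1-p_0)}\ge c_1md$$
for an absolute $c_1>0$. This is impossible for $a^2=\min\{1/16,\,c_1md/(9n)\}$. With this choice, (A.17) shows that $L(\widehat V)\ge a_1^2/4$ with $\mathbb P$-probability greater than $1/2$. The same is then true for some fixed $O$. $\square$

**A.7. Proof of Theorem 4.3.** We may suppose that $b\le n$. We bound a Bayes risk, so we may also condition on the randomization of the procedure.

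*The prior.* Let $g$ be a stationary centered Gaussian process on $\mathbb R$ with covariance $\kappa(s)=e^{-s^2/2}$. Independently, let $\phi_1,\dots,\phi_{b+1}$ be independent, with $\phi_r$ uniform on $[0,n^{-11(r-1)}]$. Put
$$\phi^{(r)}=\phi_1+\dots+\phi_r,\qquad \phi=\phi^{(b+1)}\in[0,2],\qquad K_0=n^{11b+1}.$$
The response at $x=(x_1,x_2)$ is $Y=\frac12\operatorname{sign}\widetilde Y$, where $\widetilde Y$ is $g\{K_0(x_1+\phi x_2)\}$ plus an independent standard normal error.

Assumption 2 holds. The regression function is $f(x)=\psi[g\{K_0(x_1+\phi x_2)\}]$, where $\psi+1/2$ is the standard normal distribution function. The prior mean of $E|\nabla f|^2$ is at most $5K_0^2/(2\pi)$, and $K\ge nK_0$. Assumption 3 therefore fails with prior probability at most $n^{-2}$.

*An experiment that ignores $\phi_{b+1}$.* We reveal the variables $\widetilde Y_i$ to the procedure. For given design points, let $\Gamma(\phi)$ be the identity matrix plus the matrix with entries $\kappa\{K_0(h_1+\phi h_2)\}$, where $h=X_i-X_j$. Given $\phi$ and the earlier batches, batch $r$ has the normal conditional law determined by $\Gamma(\phi)$.

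In an auxiliary experiment, generate batch $r$ from the conditional law determined by $\Gamma(\phi^{(r)})$ instead. There, the design points of the first $r$ batches are independent of $\phi_r,\dots,\phi_{b+1}$. We show that the two experiments can be coupled to agree with probability at least $1-C/n$.

Consider the difference $h$ of two points from the first $r$ auxiliary batches. If $K_0|h_2|\le n^{11r-6}/2$, the corresponding entries of $\Gamma(\phi)$ and $\Gamma(\phi^{(r)})$ differ by at most $n^{-6}$. This is because $\kappa$ is 1-Lipschitz and $|\phi-\phi^{(r)}|\le2n^{-11r}$.

Otherwise, $K_0h_2\phi_r$ is conditionally uniform on an interval of length at least $n^5/2$. Except with probability $8n^{-4}$, both arguments of $\kappa$ then lie outside $[-n,n]$, and both entries are below $n^{-6}$ for large $n$. A union bound shows that all entries differ by at most $n^{-6}$, except with probability $Cn^{-2}$.

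Both matrices lie between $I$ and $(n+1)I$. In the true experiment, $\widetilde Y^\top\Gamma(\phi)^{-1}\widetilde Y$ is the sum of $n$ squared standardized innovations and has mean $n$. Thus $|\widetilde Y|\le n^2$ except with probability $2n^{-2}$.

Suppose that the histories agree before batch $r$, that their response vector has norm at most $n^2$, and that the entries are close as above. The formulas for normal conditioning show that the two conditional means differ by at most $2n^2\cdot n^{-6}\cdot n^2$. The conditional covariances are at least $I$, and they differ by at most $4n^3\cdot n^{-6}$ in operator norm. The total variation distance between the two conditional laws is therefore at most $Cn^{-2}$. Coupling batch by batch proves the assertion.

*The loss.* In the auxiliary experiment, $\widehat V$ is independent of $\phi_{b+1}$. Let $\beta$ be the angle between $\widehat V$ and the line through $(1,\phi)$. Since $\arctan$ has derivative at least $1/5$ on $[0,2]$, the event $\{\beta\le1/K_0\}$ has probability at most $10/n$. In the true experiment it has probability at most $C/n$.

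For a single-index function, (A.1) gives $L(\widehat V)=\sum_j|T_j|^2(1-\cos^{2j}\beta)$, which is nondecreasing on $[0,\pi/2]$. Let $L_0\le1$ be the value at $\beta=1/K_0$. Then
$$L_0=\tfrac12E\big[\{\psi(g(s))-\psi(g(s'))\}^2\,\big|\,g,\phi\big],$$
where $(s,s')$ is independent of $g$. Given $\phi$, the difference $s-s'$ is centered normal with variance $2K_0^2(1+\phi^2)\sin^2(1/K_0)\ge1$.

With probability at least $0.3$ we have $|s-s'|\ge1$. On this event the correlation of $g(s)$ and $g(s')$ is at most $e^{-1/2}$. Hence $EL_0\ge c_2$ for an absolute $c_2>0$, and
$$E\big[L(\widehat V)\mathbf 1\{\text{Assumption 3 holds}\}\big]\ge c_2-C/n.$$
For large $n$, some admissible model therefore has risk at least $c_2/2$. $\square$

## APPENDIX B: Some matrix inequalities

We write $\|\cdot\|$ for the operator norm and $s_1\ge s_2\ge\cdots$ for eigenvalues.

LEMMA B.1. (i) *Let $G\ge0$ and let $\Pi$ be an orthogonal projector of rank $d-m$. Then $\operatorname{tr}\{G(I+G)^{-1}\}\le m+\operatorname{tr}(\Pi G)$.*

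(ii) *Let $R\ge I$, and let $W$ have $d-m$ orthonormal columns. Put $\Sigma=W^\top RW$ and $e=\operatorname{tr}(I-\Sigma^{-1})$. Then, for $1\le r\le d-m$,*
$$\log\det\Sigma\le(1+\log\|R\|)\,e,\qquad 1/s_{m+r}(R)\ge1-e/r.$$

PROOF. The matrix $G(I+G)^{-1}$ is bounded above by both $I$ and $G$. Use the first bound on the range of $I-\Pi$ and the second on the range of $\Pi$. This gives (i).

For $x\ge1$ we have $\log x\le(1+\log x)(1-1/x)$. Summing over the eigenvalues of $\Sigma$ gives the first bound in (ii). The second follows from $e\ge r\{1-1/s_r(\Sigma)\}$ and the interlacing inequality $s_{m+r}(R)\le s_r(\Sigma)$. $\square$

LEMMA B.2. *Let $\bar\Gamma$ be the average of $k$ i.i.d. positive semidefinite $p\times p$ matrices $\Gamma_i$, with mean $\Gamma$ and $\|\Gamma_i\|\le a$. For $\theta\in(0,1)$ and $s>0$, with probability at least $1-2pe^{-s}$,*
$$\pm(\bar\Gamma-\Gamma)\le\theta\Gamma+\frac{6as}{\theta^2k}I.$$

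PROOF. Put $h=6as/(\theta^2k)$. If $h>a$, the conclusion always holds. Otherwise consider the matrices
$$(\Gamma+hI)^{-1/2}(\Gamma_i+hI)(\Gamma+hI)^{-1/2}.$$
They are positive semidefinite, with mean $I$ and norm at most $a'=2a/h$. For such matrices, the matrix Chernoff inequality [Tropp (2012), Theorem 1.1] shows that their average lies between $(1-\theta)I$ and $(1+\theta)I$, except with probability at most $2p\exp\{-\theta^2k/(3a')\}=2pe^{-s}$. On this event $\pm(\bar\Gamma-\Gamma)\le\theta(\Gamma+hI)$. $\square$
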